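# A short convergence proof for variational inequalities with equilibrium and fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorem of Dinh (2015) for a hybrid extragradient-viscosity algorithm in $\mathbb R^n$. The algorithm solves a Lipschitz, strongly monotone variational inequality over the nonempty set of points that solve a pseudomonotone equilibrium problem and are fixed by a closed $\mu$-demicontractive mapping. The proof needs no preliminary bound on the iterates, no auxiliary lemma on real sequences, and no division into cases. The step sizes need only tend to zero and have a divergent sum, and the relaxation parameters may range over any compact subinterval of $(0,1-\mu)$. Like the original proof, ours uses a continuous-convex bifunction with locally bounded subgradients. An example shows that local boundedness cannot be omitted.

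## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in the Euclidean space $\mathbb R^n$, and $\Omega\supseteq C$ is open and convex. We are given mappings $G:C\to\mathbb R^n$ and $T:C\to C$, and a bifunction $f:C\times\Omega\to\mathbb R$ with $f(x,x)=0$ on $C$. Problem $\mathrm{VIEFP}(C,f,T,G)$ reads

$$\text{find } x^*\in S \text{ with } \langle G(x^*),y-x^*\rangle\ge0\quad\forall y\in S, \tag{1}$$

where $S=S_f\cap\mathrm{Fix}(T)$, $\mathrm{Fix}(T)$ is the fixed point set of $T$, and

$$S_f=\{p\in C: f(p,y)\ge0\ \ \forall y\in C\}.$$

Maingé (2008b) treated (1) when $S_f$ is the solution set of a monotone variational inequality. Dinh (2015, Theorem 3.4) reached pseudomonotone equilibrium problems by adding the linesearch and cutting half-spaces of Solodov and Svaiter (1999) and Dinh and Muu (2015). His proof first bounds the iterates. It then identifies cluster points, in two cases according to the behavior of the linesearch. Convergence requires two further cases, one handled by summation and the other by the index lemma of Maingé (2008a).

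General tools can shorten the last of these stages. Saejung and Yotkaew (2012) and He and Yang (2013) put the two cases inside lemmas on real sequences. Gibali, Reich, and Zalas (2017, Theorem 2.17) give a general convergence theorem for hybrid steepest descent. The argument closest to ours is that of Sulaver (2026, Lemmas 2.1 and 2.2), who studies a resolvent iteration and proves a sequence lemma without cases, by establishing an eventual inequality through contradiction. These routes still bound the iterates separately, and they do not analyze the linesearch.

We make two simplifications. The first is to prove directly that, for each $\varepsilon>0$, a suitable squared error $a_k$ eventually satisfies

$$a_{k+1}\le\max\{(1-\beta\lambda_k)a_k,\ \varepsilon\},$$

where $\lambda_k$ is the step size and $\beta$ is the modulus of strong monotonicity of $G$. At the indices where this fails, a single inequality bounds the iterates, forces the residuals to zero, and identifies the limit. This removes both the boundedness lemma and the sequence lemma. The second is a sufficient condition for acceptance in the linesearch that involves only values of $f$. It bounds the number of trials near a point outside $S_f$, so we never have to consider vanishing linesearch steps or limits of subgradients.

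The idea of examining the indices at which the error does not decrease is Maingé's. The alternative "the error is small or it decreases" is familiar from subgradient methods (Shor, 1985) and hybrid steepest descent (Yamada & Ogura, 2004). Local lower bounds on Armijo steps are classical in smooth minimization (Polak, 1971). None of these results is invoked below: we use without proof only textbook facts on convex functions, projections, and strongly monotone variational inequalities.

Section 2 states the assumptions and collects elementary facts. Section 3 contains the algorithm, the convergence proof, and a comparison with the hypotheses printed in Dinh (2015). Section 4 specializes the result to variational inequality constraints.

## 2. Preliminaries

We write $P_K$ for the Euclidean projection onto $K$. The following facts can be found in Facchinei and Pang (2003).

**Lemma 2.1** *Let $K\subseteq\mathbb R^n$ be nonempty, closed, and convex.*

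*(a) $\|P_K(x)-p\|^2\le\|x-p\|^2-\|P_K(x)-x\|^2$ for all $x\in\mathbb R^n$ and $p\in K$.*

*(b) A variational inequality on $K$ with a Lipschitz, strongly monotone operator has exactly one solution.*

The assumptions below are in force throughout.

**(A1)** For each $y\in\Omega$, the function $f(\cdot,y)$ is continuous on $C$.

**(A2)** For each $x\in C$, the function $f(x,\cdot)$ is convex on $\Omega$.

**(A3)** $f(y,p)\le0$ for all $y\in C$ and $p\in S_f$ (pseudomonotonicity with respect to $S_f$).

**(A4)** $T$ has a closed graph and is $\mu$-demicontractive for some $\mu\in[0,1)$. That is, $\mathrm{Fix}(T)\neq\emptyset$ and
$$\|T(v)-p\|^2\le\|v-p\|^2+\mu\|T(v)-v\|^2\quad\forall v\in C,\ p\in\mathrm{Fix}(T).$$

**(A5)** $G$ is $L$-Lipschitz, and $\langle G(x)-G(y),x-y\rangle\ge\beta\|x-y\|^2$ on $C$ for some $\beta>0$.

**(B1)** The function $h:\Omega\to\mathbb R$ is strongly convex and of class $C^1$.

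**(B2)** $\lambda_k\in(0,1)$, $\lambda_k\to0$, and $\sum_k\lambda_k=\infty$.

**(B3)** $0<\inf_k\mu_k\le\sup_k\mu_k<1-\mu$.

For $z\in C$, put

$$\partial_2f(z,z)=\{w\in\mathbb R^n: f(z,y)\ge\langle w,y-z\rangle\ \ \forall y\in\Omega\}. \tag{2}$$

Conditions (B2) and (B3) are weaker than those used by Dinh, whose proof takes $\sum_k\lambda_k^2<\infty$ and $\mu_k\le(1-\mu)/2$. In (A1) and (2) we let $y$ range over the open set $\Omega$, as his use of Theorem 24.5 of Rockafellar (1970) requires. Remarks 3.2 and 3.3 treat the printed version, in which $y$ ranges over $C$.

Fix $\rho>0$ and define, for $x,y\in C$,

$$D(x,y)=\frac1\rho\big[h(y)-h(x)-\langle\nabla h(x),y-x\rangle\big],\qquad \Phi(x,y)=f(x,y)+D(x,y).$$

By (B1), $D$ is continuous and $D(x,y)\ge c\|x-y\|^2$ for some $c>0$. The function $\Phi(x,\cdot)$ is continuous and strongly convex, and it vanishes at $x$.

**Lemma 2.2** *The bifunction $f$ is continuous on $C\times\Omega$. The sets $\partial_2f(z,z)$ are nonempty, and they are uniformly bounded when $z$ ranges over a bounded subset of $C$.*

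*Proof* A real function on the product of a locally compact space and a relatively open convex set is jointly continuous if it is continuous in the first variable and convex in the second (Rockafellar, 1970, Theorem 10.7). A finite convex function on an open convex set has a subgradient at every point (ibid., Theorem 23.4).

Let $B\subseteq C$ be compact, and choose $r>0$ so that $z+re\in\Omega$ whenever $z\in B$ and $\|e\|\le1$. For $z\in B$ and $w\in\partial_2f(z,z)$, definition (2) gives $r\|w\|\le\max_{\|e\|\le1}f(z,z+re)$. The right side is bounded on $B$ by compactness. $\square$

The next two lemmas are known, and we include their short proofs. For the first, see Maingé (2008b) and the half-space description of fixed point sets in Bauschke and Combettes (2001). The second is one direction of the auxiliary problem principle (Mastroeni, 2003).

**Lemma 2.3** *The set $\mathrm{Fix}(T)$ is closed and convex. For $v\in C$, $p\in\mathrm{Fix}(T)$, and $t\ge0$,*
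$$\|v+t(T(v)-v)-p\|^2\le\|v-p\|^2-t(1-\mu-t)\|T(v)-v\|^2.$$

*Proof* The inequality in (A4) is equivalent to
$$2\langle T(v)-v,v-p\rangle\le-(1-\mu)\|T(v)-v\|^2\quad\forall v\in C.$$
The estimate follows by expanding the square. Conversely, a point $p\in C$ satisfying these inequalities is fixed, as the choice $v=p$ shows. Since they are affine in $p$, the set $\mathrm{Fix}(T)$ is closed and convex. $\square$

**Lemma 2.4** *If $x\in C\setminus S_f$, then $\Phi(x,q)<0$ for some $q\in C$.*

*Proof* Take $y\in C$ with $f(x,y)<0$. By (A2) and the differentiability of $h$, we have $\Phi(x,x+t(y-x))\le tf(x,y)+o(t)$ as $t\downarrow0$. $\square$

## 3. Convergence of the hybrid extragradient-viscosity algorithm for VIEFP$(C,f,T,G)$

**Algorithm 1** (Dinh, 2015). Fix $x^0\in C$ and $\eta\in(0,1)$. Iteration $k$ consists of the following steps.

**Step 1.** Let $y^k$ be the unique minimizer of $\Phi(x^k,\cdot)$ over $C$. When $y^k=x^k$, put $u^k=x^k$ and skip Steps 2 and 3.

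**Step 2.** For $m=1,2,\dots$, put $z^{k,m}=(1-\eta^m)x^k+\eta^my^k$ and choose any $w^{k,m}\in\partial_2f(z^{k,m},z^{k,m})$. Stop at the first $m=m_k$ for which
$$\langle w^{k,m},x^k-y^k\rangle\ge D(x^k,y^k). \tag{3}$$

**Step 3.** With $z^k=z^{k,m_k}$ and $w^k=w^{k,m_k}$, put
$$C_k=\{x\in C:\langle w^k,x-z^k\rangle\le0\},\qquad u^k=P_{C_k}(x^k).$$

**Step 4.** Put $v^k=P_C(u^k-\lambda_kG(u^k))$.

**Step 5.** Put $x^{k+1}=v^k+\mu_k(T(v^k)-v^k)$.

**Lemma 3.1** *Suppose $y^k\ne x^k$. Then (3) holds, for every choice of $w^{k,m}$, whenever*
$$f(z^{k,m},y^k)+D(x^k,y^k)\le0. \tag{4}$$
*Moreover, Step 2 terminates, $S_f\subseteq C_k$, and*
$$\|w^k\|\,\|x^k-u^k\|\ge\eta^{m_k}D(x^k,y^k)>0. \tag{5}$$

*Proof* By (2) and (4),
$$(1-\eta^m)\langle w^{k,m},x^k-y^k\rangle=\langle w^{k,m},z^{k,m}-y^k\rangle\ge-f(z^{k,m},y^k)\ge D(x^k,y^k)>0,$$
which implies (3). As $m\to\infty$, the left side of (4) tends to $\Phi(x^k,y^k)<\Phi(x^k,x^k)=0$, so Step 2 terminates.

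For $p\in S_f$, (2) and (A3) give $\langle w^k,p-z^k\rangle\le f(z^k,p)\le0$, so $p\in C_k$. Finally, $u^k\in C_k$ and (3) give
$$\langle w^k,x^k-u^k\rangle\ge\langle w^k,x^k-z^k\rangle=\eta^{m_k}\langle w^k,x^k-y^k\rangle\ge\eta^{m_k}D(x^k,y^k),$$
and (5) follows. $\square$

**Remark 3.1** Take any point of $C\setminus S_f$ as $x^0$. Then $y^0\ne x^0$ by Lemma 2.4, so (5) shows that $x^0$ lies outside the closed convex set $C_0\supseteq S_f$. Thus $S_f$ is an intersection of closed convex sets. By Lemmas 2.3 and 2.1(b), problem (1) has exactly one solution when $S\ne\emptyset$.

**Lemma 3.2** *If $x^k\to\bar x$ and $u^k\to\bar x$ along an infinite set $J$ of indices, then $\bar x\in S_f$.*

*Proof* All limits are taken along $J$. We first bound $y^k$, by the same estimate as Dinh (2015). For $g^k\in\partial_2f(x^k,x^k)$,
$$0\ge\Phi(x^k,y^k)\ge-\|g^k\|\,\|y^k-x^k\|+c\|y^k-x^k\|^2.$$
Hence $\|y^k-x^k\|\le\|g^k\|/c$, which is bounded by Lemma 2.2. After shrinking $J$, we have $y^k\to\bar y\in C$.

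Suppose $\bar x\notin S_f$, and use Lemma 2.4 to choose $q\in C$ with $\Phi(\bar x,q)<0$. Passing to the limit in $\Phi(x^k,y^k)\le\Phi(x^k,q)$ gives
$$\Phi(\bar x,\bar y)\le\Phi(\bar x,q)<0. \tag{6}$$
Therefore $\bar y\ne\bar x$, and by (A1) we can fix $m\geq 1$ with
$$f\big((1-\eta^m)\bar x+\eta^m\bar y,\ \bar y\big)+D(\bar x,\bar y)<0. \tag{7}$$
For all large $k\in J$ we then have $y^k\ne x^k$ and, by continuity, (4) holds with this $m$. So $m_k\le m$, and (5) yields
$$\|w^k\|\,\|x^k-u^k\|\ge\eta^mD(x^k,y^k)\to\eta^mD(\bar x,\bar y)>0.$$
But the left side tends to zero, because $z^k$ is bounded along $J$ and hence so is $w^k$. This contradiction proves the lemma. $\square$

We can now prove the main result.

**Theorem 3.3** *Assume (A1)–(A5), (B1)–(B3), and $S\ne\emptyset$. Then every sequence $\{x^k\}$ produced by Algorithm 1 converges to the unique solution $x^*$ of (1).*

*Proof* The solution $x^*$ exists and is unique by Remark 3.1. By (B3), the number $\kappa=\inf_k\mu_k(1-\mu-\mu_k)$ is positive. Put
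$$a_k=\|u^k-x^*\|^2,\qquad r_k=\|u^{k+1}-x^{k+1}\|^2+\kappa\|T(v^k)-v^k\|^2.$$
The point $u^{k+1}$ is the projection of $x^{k+1}$ onto a closed convex set containing $x^*$, namely $C_{k+1}$, or $C$ if Steps 2 and 3 are skipped. We apply Lemma 2.1(a) to this projection, Lemma 2.3 to Step 5, Lemma 2.1(a) to Step 4, and finally strong monotonicity:
$$
\begin{aligned}
a_{k+1}+r_k&\le\|v^k-x^*\|^2\le\|u^k-x^*-\lambda_kG(u^k)\|^2\\
&\le(1-2\beta\lambda_k)a_k-2\lambda_k\langle G(x^*),u^k-x^*\rangle+\lambda_k^2\|G(u^k)\|^2.
\end{aligned} \tag{8}
$$

Fix $\varepsilon>0$. We claim that
$$a_{k+1}\le\max\{(1-\beta\lambda_k)a_k,\ \varepsilon\}\quad\text{for all large }k. \tag{9}$$
Suppose the inequality fails on an infinite set $J$. For $k\in J$, insert $a_{k+1}>(1-\beta\lambda_k)a_k$ into (8) and divide by $\lambda_k$:
$$\beta a_k+\frac{r_k}{\lambda_k}\le-2\langle G(x^*),u^k-x^*\rangle+\lambda_k\|G(u^k)\|^2. \tag{10}$$
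We use (10) three times, taking limits along $J$.

First, with $\gamma=\|G(x^*)\|$, the right side of (10) is at most $2\gamma\sqrt{a_k}+2\gamma^2+2\lambda_kL^2a_k$. Since $\lambda_k\to0$, this gives $\frac\beta2a_k\le2\gamma\sqrt{a_k}+2\gamma^2$ for large $k\in J$. So $u^k$ is bounded along $J$, and after shrinking $J$ we have $u^k\to\bar u\in C$.

Second, the right side of (10) is now bounded, so $r_k\to0$. Also,
$$\|v^k-u^k\|\le\lambda_k\|G(u^k)\|\to0,\qquad \|x^{k+1}-v^k\|\le\|T(v^k)-v^k\|\to0.$$
Hence $v^k$, $T(v^k)$, $x^{k+1}$, and $u^{k+1}$ all tend to $\bar u$. The closed graph of $T$ gives $T(\bar u)=\bar u$. Lemma 3.2, applied to the indices $k+1$ with $k\in J$, gives $\bar u\in S_f$. Thus $\bar u\in S$.

Third, drop $r_k/\lambda_k$ from (10), pass to the limit, and use (1):
$$\beta\|\bar u-x^*\|^2\le-2\langle G(x^*),\bar u-x^*\rangle\le0.$$
So $u^{k+1}\to\bar u=x^*$, although $a_{k+1}>\varepsilon$ for $k\in J$. This proves (9).

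Choose $N$ so that, for $k\ge N$, the inequality in (9) holds and $\beta\lambda_k<1$. By induction,
$$a_k\le\max\Big\{a_N\prod_{j=N}^{k-1}(1-\beta\lambda_j),\ \varepsilon\Big\}\quad\forall k\ge N.$$
The product tends to zero because $\sum_j\lambda_j=\infty$. Since $\varepsilon$ was arbitrary, $u^k\to x^*$. Finally,
$$\|x^{k+1}-x^*\|\le\|v^k-x^*\|\le\|u^k-x^*\|+\lambda_k\|G(u^k)\|\to0.\qquad\square$$

The remaining remarks are not needed for this proof. They compare our hypotheses with the wording in Dinh (2015).

**Remark 3.2** Theorem 3.3 remains true when (A1) and the inequality in (2) are required only for $y\in C$, provided the subgradients are locally bounded, as they are taken to be in the original proof. Precisely, replace $\partial_2f(z,z)$ by nonempty sets of vectors that satisfy (2) for $y\in C$ and are uniformly bounded for $z$ in bounded subsets of $C$.

Only the two uses of joint continuity in Lemma 3.2 need attention. To obtain (6), choose $q$ in the relative interior $\operatorname{ri}C$, which is possible because $\Phi(\bar x,\cdot)$ is continuous. Convexity and the minimality of $y^k$ give
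$$\Phi(x^k,(1-t)y^k+tq)\le\Phi(x^k,q),\qquad 0<t<1.$$
The theorem quoted in Lemma 2.2 shows that $f$ is continuous on $C\times\operatorname{ri}C$. Letting $k\to\infty$ and then $t\downarrow0$ gives (6). To obtain $m_k\le m$, note that every admissible $w$ at $z^{k,m}$ satisfies
$$(1-\eta^m)\langle w,x^k-y^k\rangle\ge-f(z^{k,m},\bar y)-\|w\|\,\|y^k-\bar y\|.$$
By (7), the right side exceeds $D(x^k,y^k)$ for all large $k\in J$.

**Remark 3.3** Without local boundedness, the statement in Remark 3.2 is false. Take $C=[0,\infty)^2$, $\Omega=\mathbb R^2$, $f(x,y)=y_1-x_1$, $T=I$, $G(x)=x-(1,-1)$, $h=\frac12\|\cdot\|^2$, $\rho=1$, and $\eta=\frac12$. Then $S=\{x\in C:x_1=0\}$.

If $x^k=(s_k,0)$ with $s_k>1$, then $y^k=(s_k-1,0)$ and $z^{k,1}=(s_k-\frac12,0)$. For any $t_k\ge0$, the vector $w^k=(1,-t_k)$ satisfies (2) for $y\in C$ and passes the test (3). It produces
$$u^k=\Big(s_k-\frac1{2(1+t_k^2)},\ \frac{t_k}{2(1+t_k^2)}\Big).$$
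Choose $t_k$ so large that $u^k_1>1$ and $u^k_2\le\lambda_k$. Then $x^{k+1}=(s_{k+1},0)$ with $1<s_{k+1}<s_k$. Starting from $(2,0)$, the iterates therefore stay away from $S$.

Taking subgradients on $\Omega$ does not help if (A1) is imposed only for $y\in C$. Indeed, the points $z^k$ are distinct, so we may add $\tau(x)\max\{0,-y_2\}$ to $f$, where $\tau(z^k)=t_k$ and $\tau=0$ elsewhere. This leaves $f$ unchanged for $y\in C$, preserves (A2), and makes each $w^k$ a subgradient on $\Omega$.

**Remark 3.4** The upper bound on $\mu_k$ in Dinh (2015) has to be read as $(1-\mu)/2$, which is what inequality (13) of that paper requires. The bound $(1+\mu)/2$ would not suffice. For $C=\mathbb R$, $f=0$, $G=I$, $T=-3I$, $\mu=\frac12$, and $\mu_k=\frac34$, the iteration is $x^{k+1}=-2(1-\lambda_k)x^k$, which diverges when $x^0\ne0$.

## 4. Application to variational inequality and fixed point constraints

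Let $F:C\to\mathbb R^n$ and $S_F=\{p\in C:\langle F(p),y-p\rangle\ge0\ \ \forall y\in C\}$. Take $\Omega=\mathbb R^n$, $f(x,y)=\langle F(x),y-x\rangle$, and $h=\|\cdot\|^2$. Then $S_f=S_F$, and the ingredients of Algorithm 1 become
$$y^k=P_C\Big(x^k-\frac\rho2F(x^k)\Big),\qquad w^{k,m}=F(z^{k,m}),\qquad D(x^k,y^k)=\frac1\rho\|x^k-y^k\|^2. \tag{11}$$
This is the special case considered in Section 4 of Dinh (2015), with $F(z^k)$ as the normal vector defining $C_k$.

**Theorem 4.1** *Let $F$ be continuous, with $\langle F(y),y-p\rangle\ge0$ for all $y\in C$ and $p\in S_F$. Assume (A4), (A5), (B2), (B3), and $S=S_F\cap\mathrm{Fix}(T)\ne\emptyset$. Then the iterates of Algorithm 1 in the form (11) converge to the unique solution of (1).*

*Proof* These choices of $f$ and $h$ satisfy (A1)–(A3) and (B1), so Theorem 3.3 applies. $\square$

## 5. Conclusion

Under (A1)–(A5) and (B1)–(B3), the convergence of Dinh's algorithm follows from two observations. Condition (4) bounds the length of the linesearch near any point that is not an equilibrium. Inequality (10) forces the iterates toward the solution along the indices at which the error does not contract. The argument also removes the square summability of the step sizes and allows relaxation parameters in any compact subinterval of $(0,1-\mu)$.
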